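# The Limits of Peeling for Finding a Dense Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *peeling algorithm* looks for a heavy $k$-vertex subgraph of an $n$-vertex graph with nonnegative edge weights. It deletes vertices irrevocably and sees only the current weighted degrees. Its time and memory are unrestricted. Asahiro, Iwama, Tamaki, and Tokuyama proved that deleting a vertex of minimum degree gives approximation ratio at most $2(n/k-1)+O(n/k^2)$ for $3\le k\le n/3$. We determine how much any other rule can gain. For $2\le k\le n/2$, every deterministic peeling algorithm has ratio at least $2(n/k-1)$, and the best randomized ratio is $(n/k)^{2/5}$ up to factors polylogarithmic in $n/k$. The lower bounds are unconditional. The matching randomized algorithm takes time exponential in $k$. We also show that on unweighted graphs, with $k=\omega(\sqrt n)$ and $k=o(n^{3/4})$, the minimum degree rule with worst-case tie-breaking has ratio $2n/k-(2\sqrt2+o(1))n^{3/2}/k^2$. In this range, that answers a question of the same authors.

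## 1. INTRODUCTION

The *maximum edge subgraph problem*, also called densest $k$-subgraph, asks for $k$ vertices that span as much weight as possible in an $n$-vertex graph with nonnegative edge weights. We write OPT for the optimum and put $r=n/k$. The *approximation ratio* of an algorithm is the supremum over inputs of OPT divided by the expected weight of the output.

Feige and Seltser [FS97] obtained a ratio of about $r$. For constant $r$, Ghoshal and Lee [GL22] showed that $\Theta(r/\log r)$ is the best ratio in polynomial time, assuming the Small Set Expansion Hypothesis. For general $k$, Bhaskara *et al.* [BCC+10] obtained $n^{1/4+\epsilon}$, improving on [FKP01].

A much simpler method is GREEDY, which keeps deleting a vertex of least weighted degree until $k$ vertices remain. Asahiro, Iwama, Tamaki, and Tokuyama [AITT00] proved that for $3\le k\le n/3$ its ratio $R$, under worst-case tie-breaking, satisfies

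$$2(r-1)-O(1/k)\le R\le 2(r-1)+O(n/k^2). \tag{1}$$

Their examples are tailored to the minimum degree rule. One could hope to do better by remembering earlier degrees, deleting a few vertices of high degree to see what changes, or making random choices. To cover all such ideas, we call an algorithm a *peeling algorithm* if it has the following form.

1. Start with $X$ equal to the whole vertex set.
2. Read the weighted degrees of all vertices in the subgraph induced by $X$.
3. If $|X|=k$, output $X$. Otherwise choose a vertex of $X$, in any way that depends only on what has been read so far and on random coins. Delete it and return to Step 2.

THEOREM 1. *Let $2\le k\le n/2$ and $r=n/k$. On graphs with nonnegative weights:*

(a) *every deterministic peeling algorithm has ratio at least $2(r-1)$;*

(b) *every randomized peeling algorithm has ratio $\Omega(r^{2/5}/\ln^{4/5}r)$;*

(c) *some randomized peeling algorithm has ratio $O(r^{2/5}\ln^c r)$, where $c$ is an absolute constant. It uses $2^{O(k)}n^{O(1)}$ arithmetic operations.*

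By (1) and part (a), GREEDY is optimal among deterministic peeling algorithms for $3\le k\le n/3$, up to a factor $1+O(1/k)$. Parts (b) and (c) are the main result: randomization lowers the exponent of $r$ from $1$ to exactly $2/5$. In particular, for $k\le n^{3/8-\epsilon}$ no peeling algorithm matches the guarantee of [BCC+10], however long it runs. The purpose of (c) is to show that (b) is nearly tight. In view of [GL22], some superpolynomial cost is to be expected there.

The exponent has a short explanation if logarithms are ignored. Plant about $k$ edges of weight $M$ in a random multigraph whose $k$-sets have weight about $k$. While $m$ vertices remain, degrees fluctuate by about $\sqrt{m/k}$, so the planted edges stay hidden until $m\approx kM^2$. By then only a fraction $(m/n)^2$ of them is left. Their weight is $kM^5/r^2$, which is no more than the background when $M=r^{2/5}$. The work lies in proving that adaptive deletions do not uncover the edges sooner, and that no other graph hides its optimum better.

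Lower bounds for whole classes of greedy algorithms are familiar from the priority framework of Borodin, Nielsen, and Rackoff [BNR03]. The models closest to ours are the degree sensitive matching algorithms of Besser and Werth [BW15] and the myopic submodular maximization algorithms of Huang and Borodin [HB13]. Their lower bounds concern deterministic algorithms and constant ratios. We know of no earlier bound for the class of peeling algorithms for the present problem.

We also study unweighted graphs. There, [AITT00] left open whether the upper bound in (1) is tight for $k$ between $\sqrt n$ and a constant times $n^{3/4}$.

THEOREM 2. *On unweighted graphs:*

(a) *for $2\le k\le n/2$, some randomized peeling algorithm, again taking time exponential in $k$, has ratio $O(\ln^5 r)$;*

(b) *if $k=\omega(\sqrt n)$ and $k=o(n^{3/4})$, the ratio of GREEDY under worst-case tie-breaking is*
$$\frac{2n}{k}-(2\sqrt2+o(1))\frac{n^{3/2}}{k^2}.$$

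Thus weights are essential in Theorem 1(b). In the range of Theorem 2(b), the upper bound in (1) has the right leading constant for unweighted graphs, but it is too large by an additive term that tends to infinity.

Section 2 fixes notation. Section 3 proves the lower bounds of Theorem 1 and Section 4 proves its upper bound. Section 5 proves Theorem 2.

## 2. DEFINITIONS

A weighted graph is a set $V$ of $n$ vertices together with a nonnegative function $w$ on unordered pairs. Absent edges have weight zero, and $w(v,v)=0$. We write $w(X)$ for the total weight of the pairs inside $X$, and $w(v,X)=\sum_{x\in X}w(v,x)$. For disjoint sets, $w(A,B)=\sum_{v\in A}w(v,B)$.

A peeling algorithm knows $V$ and $k$, and in each round it reads the labelled vector $(w(v,X))_{v\in X}$. Subtracting consecutive vectors gives the weights at the deleted vertex. Hence its knowledge consists exactly of the current degrees and the weights of all pairs with a deleted end.

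Put $L=\ln r$. When discussing randomized algorithms we assume that $r$ exceeds a large absolute constant. For bounded $r$, the lower bound is trivial and a uniformly random $k$-set has bounded ratio. All implied constants are absolute.

We use the Chernoff bounds in the following form. If $S$ has mean $\nu$ and is either Poisson or a sum of independent $[0,1]$-valued variables, then $\Pr[S\le(1-\delta)\nu]\le e^{-\delta^2\nu/2}$, and $\Pr[S\ge x]\le2^{-x}$ for $x\ge6\nu$. We also use Harris's inequality [Har60]: two events that are increasing in a family of independent real random variables are nonnegatively correlated.

## 3. LOWER BOUND EXAMPLES

We begin with Theorem 1(a). The example is a variation on the clique and path of [AITT00], with a star in place of the path. Stars are also used against peeling without a size constraint in [GMM19].

Fix a vertex $z$. For a set $Y$ of $k-1$ other vertices, give weight $n-k$ to each pair $zy$ with $y\in Y$, weight $1$ to each pair inside $V\setminus Y$, and weight $0$ to all other pairs. Whatever $Y$ is, $z$ has degree $k(n-k)$ and every other vertex has degree $n-k$.

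Run a deterministic algorithm on these degrees, and answer each deletion as if the deleted vertex belonged to $Y$. Continue until $k-1$ vertices have been deleted or the algorithm chooses $z$. In the second case, complete $Y$ arbitrarily. All answers are consistent with the resulting graph. On that graph the output misses either $z$ or all of $Y$, so its weight is at most $\binom k2$. Since $\mathrm{OPT}\ge(k-1)(n-k)$, the ratio is at least $2(r-1)$.

We turn to Theorem 1(b). Set

$$\mu=\frac Lk,\qquad M=\lceil (r^2L)^{1/5}\rceil,\qquad m=kM^2,\qquad \pi=\frac{k}{n^2}.$$

Note that $k<m<n$. Give each pair $e$ an independent Poisson variable $\xi(e)$ of mean $\mu$. Independently, *plant* each pair with probability $\pi$. Let $w(e)=\xi(e)+M$ if $e$ is planted, and $w(e)=\xi(e)$ otherwise.

The pairs can be divided into $\lfloor k/2\rfloor$ groups of size at least $n^2/(2k)$. Each group contains a planted pair with probability at least $1-e^{-1/2}$. Taking at most one from each group gives

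$$\mathbb E\,\mathrm{OPT}=\Omega(kM). \tag{2}$$

By Jensen's inequality,

$$\mathbb E\max_{|X|=k}\xi(X)\le\ln\sum_{|X|=k}\mathbb E\,e^{\xi(X)}=\ln\binom nk+(e-1)\mu\binom k2=O(kL). \tag{3}$$

It remains to bound the planted weight that an algorithm retains. For this we need to know how the probability of a degree vector changes under small perturbations.

For a nonnegative integer vector $d$ indexed by an $m$-set $X$, let $\Phi(d)$ be the probability that $\xi(x,X)=d_x$ for all $x\in X$. Write $1_u$ for the unit vector at $u$. The next lemma is a standard switching estimate in the pairing model (see [Bol80, McK85]). We prove the form that we need.

LEMMA 3. *Let $d$ have even sum $D$ and entries at most $\Delta$, where $D\ge10\Delta$. Suppose that $d'=d-1_u-1_v$ is nonnegative, with $u=v$ allowed. Then $\Phi(d)$ and $\Phi(d')$ are both zero or both positive. In the latter case,*

$$\frac{\Phi(d')}{\Phi(d)}=\frac{d_u\,(d_v-[u=v])}{\mu D}\,\bigl(1+O(\Delta/D)\bigr).$$

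*Proof.* Place $d_x$ labelled points at each vertex $x$. A *pairing* is a perfect matching of the points that never matches two points at the same vertex. Let $N(d)$ count the pairings. A multigraph $\xi$ with degrees $d$ arises from $\prod_x d_x!/\prod_e\xi(e)!$ pairings, so

$$\Phi(d)=e^{-\mu\binom m2}\mu^{D/2}N(d)\Big/\prod_x d_x!.$$

It therefore suffices to prove

$$(D-2\Delta)N(d')\le N(d)\le(D+2\Delta)N(d'). \tag{4}$$

Fix distinct points $a$ at $u$ and $b$ at $v$. Take a pairing of the other points, and in it an ordered matched pair $(x,y)$ with $x$ not at $u$ and $y$ not at $v$. There are between $D-2\Delta$ and $D$ choices for $(x,y)$. Replace $xy$ by $ax$ and $by$. This is a bijection onto the pairings in which $a$ and $b$ are not matched together and their partners lie at different vertices. If $N^*$ counts those pairings, then

$$(D-2\Delta)N(d')\le N^*\le DN(d').$$

This proves the left inequality in (4), without using $D\ge10\Delta$. That inequality says that a uniform pairing matches two given points with probability at most $1/(D-2\Delta)$.

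For the right inequality we may assume $N(d)>0$. Apply the probability bound to $a$ and $b$. Also apply it to the remaining $D-2$ points after conditioning on the partner $x\ne b$ of $a$. At most $\Delta-1$ of those points share a vertex with $x$. We obtain $1-N^*/N(d)\le\Delta/(D-4\Delta)$. Since $D\ge10\Delta$, it follows that $N(d)\le(1+2\Delta/D)N^*$. ∎

Fix a deterministic peeling algorithm, and let $X_m$ be its set when $m$ vertices remain.

LEMMA 4. *There is an absolute constant $C$ such that, for every pair $e$,*

$$\Pr[e\subseteq X_m\mid e\text{ planted}]\le C\Pr[e\subseteq X_m\mid e\text{ not planted}]+3r^{-2}.$$

*Proof.* Call a vector on an $m$-set *typical* if its sum is at least $\mu m^2/4$ and its entries are at most $\mu m^2/M=kM^3L$. Every $\xi$-degree in $V$ has mean at most $rL$, and $kM^3L\ge kr^{6/5}L$. By the Chernoff bounds, the probability that some $m$-set has an atypical vector of $\xi$-degrees is at most

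$$(er)^m e^{-mM^2L/32}+n\,2^{-kM^3L}\le r^{-2}. \tag{5}$$

Let $e=uv$, and condition on which other pairs are planted. Put $s=\lceil ML\rceil$. We compare three experiments.

- In experiment 0, $e$ is not planted.
- In experiment 1, $e$ is planted.
- In experiment 2, $e$ is planted, and every reported degree of $u$ is overstated by $2s$. The algorithm is extended arbitrarily to reports that no graph could produce.

A *transcript* records everything read up to the time when $m$ vertices remain. Consider a transcript $t$ that is possible in experiment 1 and whose final set $X$ contains $u$ and $v$. In that experiment, $t$ occurs exactly when two independent events hold. First, $\xi$ takes prescribed values on the pairs not inside $X$. Let $p_t$ be the probability of this. Second, the $\xi$-degrees inside $X$ form a prescribed vector $d$. These events suffice because they determine every report, and hence every choice of the algorithm.

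In the other two experiments only the prescribed vector changes. Therefore

$$\Pr\nolimits_1(t)=p_t\Phi(d),\quad \Pr\nolimits_0(t)=p_t\Phi(d+M1_u+M1_v),\quad \Pr\nolimits_2(t)=p_t\Phi(d-2s1_u).$$

By (5), the transcripts with atypical $d$ have total probability at most $r^{-2}$ in experiment 1. Suppose that $d$ is typical with sum $D$, and put $b=\sqrt{\mu D}$. Then $b\ge M^2L/2$, so

$$2s\le 8b/M\qquad\text{and}\qquad M\le b/M.$$

Every vector used below has sum $D(1+O(1/M))$ and entries $O(D/M)$. Thus Lemma 3 applies to it with denominator $b^2$ and error factor $1+O(1/M)$.

Let $K$ be a large absolute constant, and suppose first that $d_u\ge(1+K/M)b$. Pass from $d$ to $d-2s1_u$ in $s$ steps. Each step multiplies $\Phi$ by at least

$$\bigl(1+(K-8)/M\bigr)^2\bigl(1-O(1/M)\bigr)\ge e^{2/M}.$$

Hence $\Pr_1(t)\le r^{-2}\Pr_2(t)$. Summing shows that these transcripts have total probability at most $r^{-2}$ in experiment 1. The same argument applies to $v$.

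In all remaining transcripts, $d_u,d_v<(1+K/M)b$. Pass from $d+M1_u+M1_v$ to $d$ in $M$ steps. Each step multiplies $\Phi$ by at most

$$\bigl(1+(K+1)/M\bigr)^2\bigl(1+O(1/M)\bigr)=1+O(1/M).$$

So $\Pr_1(t)\le C\Pr_0(t)$. Sum over $t$ and average over the other planted pairs. ∎

We have $\Pr[e\subseteq X_m\mid e\text{ not planted}]\le2\Pr[e\subseteq X_m]$, and the probabilities $\Pr[e\subseteq X_m]$ sum to $\binom m2$. By Lemma 4, the expected planted weight inside $X_m$ is at most

$$M\pi\,(Cm^2+3n^2r^{-2})=O(kM^5/r^2)=O(kL).$$

The output is a subset of $X_m$. With (3), this shows that every deterministic peeling algorithm has expected output $O(kL)$ on our distribution. The same holds for a randomized algorithm, by averaging over its coins as in [Yao77]. By (2), its ratio is $\Omega(M/L)=\Omega(r^{2/5}/L^{4/5})$. This proves Theorem 1(b).

## 4. UPPER BOUND

Write $f\gtrsim g$ if $f\ge g/L^{O(1)}$. We describe several procedures, under two conventions.

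First, a procedure may *guess* among $L^{O(1)}$ possibilities. Choosing uniformly at random loses only that factor in the expected output.

Second, a procedure may end with a set $F$ of any size. If $|F|>k$, we continue with uniformly random deletions, and each pair of $F$ survives with probability at least $k^2/(2|F|^2)$. The loss is constant when $|F|=O(k)$. If the procedure would go below $k$ vertices, we stop at $k$ and so output a superset of $F$.

Let $W$ consist of the $k$ vertices of largest initial degree, and let $D_W$ be their degree sum. Clearly $\mathrm{OPT}\le D_W/2$. A random choice of $\lceil k/2\rceil$ vertices in $W$ and $\lfloor k/2\rfloor$ outside contains each crossing pair with probability at least $1/(6r)$. Thus

$$D_W=2w(W)+w(W,V\setminus W)\le7r\,\mathrm{OPT}.$$

After a guess among $O(L)$ scales, we may therefore assume that

$$k\le\mathrm{OPT}\le2k,\qquad w(v,V)\le14r\quad\text{for } v\notin W. \tag{6}$$

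Let $U$ be an optimal set and put $\lambda=L^{-5}$. Call a pair *large* if its weight is at least $\lambda$, and *small* otherwise. One of the two kinds has weight at least $k/2$ inside $U$, and we guess which.

We treat large pairs first. The idea is to protect a set $P$ and thin out the other vertices at random, until a large pair stands out against the fluctuation of the degrees.

Suppose that the current vertex set is $V'$, and that a set $P\subseteq V'$ with $|P|\le k$ has been chosen. Put

$$Y=V'\setminus P,\quad \bar w=\min(w,1),\quad q(y)=\sum_{x\in V'}\bar w(x,y)^2,\quad a(y)=w(y,P),\quad \bar a=\min(a,1).$$

LEMMA 5. *There is a procedure with the following guarantee. Let $Q\subseteq Y$ satisfy $\sum_{y\in Y\setminus Q}(1+q(y))\le k$, and let $\sigma\ge1$ satisfy*

$$q(y)\le\sigma^2\ \ (y\in Q),\qquad\sum_{y\in Q}\bar a(y)^2\le k\sigma^2,\qquad\sum_{e\subseteq Q}\bar w(e)^4\le k\sigma^4. \tag{7}$$

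*Then, without knowing $Q$ or $\sigma$, the procedure has expected output*

$$\Gamma\gtrsim w(P)+\sum_{y\in Q}a(y)\left(\frac{\bar a(y)^2}{\sigma^2}+\frac1r\right)+\sum_{e\subseteq Q}w(e)\frac{\bar w(e)^4}{\sigma^4}. \tag{8}$$

*Proof.* With probability $1/2$, keep $P$ and $\min(k,|Y|)$ uniformly random vertices of $Y$. This accounts for $w(P)$, for the terms $a(y)/r$, and for all terms with $\bar a(y)<\sigma/\sqrt r$ or $\bar w(e)<\sigma/\sqrt r$.

Otherwise, guess powers of two $\tau\in[r^{-2},1]$ and $p\in[r^{-2},1/2]$. Independently give each vertex of $Y$ the sign $+1$, $-1$, or $0$, with probabilities $p$, $p$, and $1-2p$. Let $T$ and $T'$ be the sets with signs $+1$ and $-1$. Delete $Y\setminus T$. For $y\in T$ we can now compute the score

$$w(y,P\cup T)-w(y,T')=a(y)+\eta(y),\qquad\text{where }\eta(y)=w(y,T)-w(y,T').$$

Keep $P$ and the set $F$ of vertices in $T$ with score at least $\tau$.

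Consider a remaining term of (8). It belongs either to a vertex $J=\{y\}$ or to a pair $J=e$. Let $\alpha\ge\sigma/\sqrt r$ be $\bar a(y)$ or $\bar w(e)$, respectively. We analyze the guess with

$$\alpha/2<\tau\le\alpha,\qquad \frac{\theta^2}{2\sigma^2}<p\le\frac{\theta^2}{\sigma^2},\qquad\text{where }\theta=\frac{\tau}{10L}.$$

These values are in the allowed ranges, and $p\gtrsim\alpha^2/\sigma^2$. Condition on $J\subseteq T$, an event of probability $p^{|J|}$.

For $y\in J$, the contribution of $Y\setminus J$ to $\eta(y)$ is symmetric about zero and increasing in the signs. By Harris's inequality, these contributions are all nonnegative with probability at least $1/4$. In that case $J\subseteq F$.

We next bound the conditional expectation of $|F|$. Let $\eta_\theta(y)$ be the part of $\eta(y)$ that comes from pairs of weight at most $\theta$. Each $y\in F\setminus J$ lies in $T$ and is of one of four types.

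1. *$y\notin Q$.* There are at most $k$ such vertices.

2. *$y\in Q$ and $a(y)\ge\tau/2$.* By (7), their expected number is at most $4pk\sigma^2/\tau^2\le k$.

3. *Some pair of weight above $\theta$ joins $y$ to $T$.* Since $\sum_{e\subseteq Y}\bar w(e)^4\le k\sigma^4+k$, the set $Y$ contains at most $2k\sigma^4/\theta^4$ pairs of weight above $\theta$. In expectation at most $2k$ of them lie inside $T\setminus J$. Each vertex of $J$ belongs to at most $\sigma^2/\theta^2$ of them. So this type has at most $4k+2$ vertices in expectation.

4. *$y\in Q$ and $\eta_\theta(y)\ge\tau/2$.* The set $J$ contributes at most $2\theta$ to $\eta_\theta(y)$. Using $\cosh x-1\le x^2$ for $|x|\le1$, we get
$$\mathbb E\,e^{\eta_\theta(y)/\theta}\le\exp\bigl(2+2p\,q(y)/\theta^2\bigr)\le e^4.$$
By Markov's inequality, the expected number of these vertices is at most $ne^{4-5L}\le k$.

Altogether $\mathbb E|F|\le9k$, so $|F|>72k$ with probability at most $1/8$. Removing the conditioning, we have $J\subseteq F$ and $|F|\le72k$ with probability at least $p^{|J|}/8$. This gives the required term of (8), and the lemma follows by linearity of expectation. ∎

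We apply the lemma with $P$ consisting of the vertices whose degrees appear to fluctuate most. If little fluctuation is left, the large pairs of $U$ become visible. If much is left, the pairs that cause it provide a good solution themselves.

LEMMA 6. *If the large pairs inside $U$ weigh at least $k/2$, some procedure has expected output $\gtrsim kr^{-2/5}$.*

*Proof.* Delete a set $S$ that contains each vertex independently with probability $1/2$, and let $V'=V\setminus S$. The quantity $q'(x)=\sum_{y\in S}\bar w(x,y)^2$ is now known and serves as an estimate of $q(x)$. Call $x$ *bad* if

$$\max(q(x),q'(x))>2\min(q(x),q'(x))+r^{1/5}.$$

The sum $t=q(x)+q'(x)$ does not depend on $S$. A bad vertex has $t>r^{1/5}$, and one of its two summands is below $t/3$. The latter has probability at most $2e^{-t/36}$. Hence $(1+t)\Pr[x\text{ bad}]\le r^{-2}$ for every $x$. With probability at least $1-2/r$, therefore,

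$$\sum_{x\text{ bad}}(1+q(x))\le k/2. \tag{9}$$

Each pair has both ends in $V'$ and neither end bad with probability at least $1/5$. So, with probability at least $1/10$, such pairs carry at least a tenth of the weight of the large pairs in $U$. This event and (9) hold together with probability at least $1/20$. Fix such an $S$.

Let $P$ consist of the $\min(k,|V'|)$ vertices of $V'$ with largest $q'$, and run the procedure of Lemma 5. For the analysis, let $Q$ be the set of vertices of $V'\setminus P$ that are not bad. Let $\sigma$ be the least number that is at least $2r^{1/10}$ and satisfies (7). Put

$$\Lambda=2w(P)+\sum_{y\in Q}a(y)\bar a(y).$$

Since $\bar a^2/\sigma^2+1/r\ge2\bar a/(\sigma\sqrt r)$, inequality (8) gives

$$\Gamma\gtrsim\Lambda/(\sigma\sqrt r). \tag{10}$$

By the minimality of $\sigma$, one of four cases occurs.

*Case 1: $\sigma=2r^{1/10}$.* The large pairs inside $P\cup Q$ weigh at least $k/20$. The weight of each appears on the right of (8) with coefficient at least $\lambda^4/\sigma^4$. Thus $\Gamma\gtrsim k/\sigma^4\gtrsim kr^{-2/5}$.

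*Case 2: $\sum_{y\in Q}\bar a(y)^2=k\sigma^2$.* Then $\Lambda\ge k\sigma^2$, and (10) gives $\Gamma\gtrsim k\sigma/\sqrt r$.

*Case 3: $q(y)=\sigma^2$ for some $y\in Q$.* Here $|P|=k$. As $y$ is not bad and $r^{1/5}\le\sigma^2/4$, we have $q'(y)\ge3\sigma^2/8$. The same bound on $q'$ holds throughout $P$, so each $x\in P$ that is not bad has $q(x)\ge\sigma^2/16$. By (9), there are at least $k/2$ such vertices. Also $\bar w(x,z)^2\le w(x,z)\bar a(z)$ for $x\in P$ and $z\in Q$. Using (9) for the pairs between $P$ and $Y\setminus Q$, we get

$$k\sigma^2/32\le\sum_{x\in P}q(x)\le\Lambda+k/2.$$

Again (10) gives $\Gamma\gtrsim k\sigma/\sqrt r$.

*Case 4: $\sum_{e\subseteq Q}\bar w(e)^4=k\sigma^4$.* We have $\sum_{e\subseteq Q}\bar w(e)^2\le n\sigma^2$. By Hölder's inequality,

$$\sum_{e\subseteq Q}\bar w(e)^5\ge\frac{(k\sigma^4)^{3/2}}{(n\sigma^2)^{1/2}}=\frac{k\sigma^5}{\sqrt r}.$$

The last sum in (8) gives $\Gamma\gtrsim k\sigma/\sqrt r$.

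Since $\sigma/\sqrt r\ge r^{-2/5}$, the lemma holds in every case. ∎

For small pairs we use exhaustive search over samples, in the spirit of [AKK95] and [Bar15]. The extra difficulty is that a pair can be inspected only after one of its ends is lost. We must therefore show that what is found among deleted vertices is also present among the remaining ones.

LEMMA 7. *Let $A$ and $Y$ be disjoint sets, with all weights between them at most $\lambda$. Let $Z$ contain each vertex of $A$ independently with probability $\rho$. Let $N\subseteq Y$ be any set of at most $k$ vertices, possibly depending on $Z$. For $0<\epsilon\le1$,*

$$\frac1\rho\,\mathbb E\,w(Z,N)\le(1+\epsilon)\,\mathbb E\,w(A,N)+\frac{2kL\lambda}{\epsilon\rho}.$$

*Proof.* For $y\in Y$, put $g(y)=(\epsilon/\lambda)\bigl(w(y,Z)-(1+\epsilon)\rho\,w(y,A)\bigr)$. Since $e^x-1\le(1+\epsilon)x$ on $[0,\epsilon]$, we have $\mathbb E\,e^{g(y)}\le1$. The inequality $x\le L+e^{x-L}$ now gives

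$$\mathbb E\sum_{y\in N}g(y)\le kL+n/r\le2kL.$$

Multiply by $\lambda/(\epsilon\rho)$. ∎

LEMMA 8. *If the small pairs inside $U$ weigh at least $k/2$, some procedure has expected output $\Omega(k/L^2)$.*

*Proof.* The procedure will use only the set $W$ and the weights of pairs with a deleted end. It can thus treat large pairs as having weight zero, and we do so throughout the proof.

*Finishing from a good set.* Call a set $B$ of at most $k$ remaining vertices *good* if $w(A,B)=\Omega(k/L)$ for some set $A$ of at most $k$ other remaining vertices. Suppose that we know a good $B$. Delete a set $Z$ containing each vertex of $B$ independently with probability $1/2$. Choose a set $N$ of at most $k$ remaining vertices outside $B$ that maximizes $w(Z,N)$, and keep $N\cup(B\setminus Z)$. Lemma 7 with $\rho=\epsilon=1/2$ gives

$$\mathbb E\,w(B\setminus Z,N)\ge\tfrac13\mathbb E\,w(Z,N)-6kL\lambda\ge\tfrac16w(A,B)-6kL\lambda=\Omega(k/L).$$

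It is therefore enough to find a good set with probability $\Omega(1/L)$.

*Choosing a size.* We guess among three cases. If $w(W)\ge k/8$, output $W$. If $w(U\setminus W,W)\ge k/8$, then $W$ is good. Otherwise $w(U\setminus W)\ge k/4$. Split $V\setminus W$ uniformly at random into $V_1$ and $V_2$, without deleting anything. With probability at least $1/3$ we have $w(U\cap V_1,U\cap V_2)\ge k/16$. Fix such a split.

For real $j\ge0$, let $f(j)$ be the maximum of $w(A,B)$ over $A\subseteq V_1$ and $B\subseteq V_2$ with $|A|\le j$ and $|B|\le k$. A set of at most $2k$ vertices weighs at most $8\,\mathrm{OPT}$. Together with (6), this gives

$$k/16\le f(k)\le16k,\qquad f(j)\le j\min(k\lambda,14r).$$

Run through $j=k/2,k/4,\dots$ until $f(j)\le k/32$ for the first time. This takes at most $2L$ steps. With $\gamma=1/(64L)$, one of these values satisfies

$$f(2j)-f(j)\ge\gamma k. \tag{11}$$

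Guess this $j$. Since $f(2j)>k/32$, we have $j\ge L^5/64$ and $j\ge k/(896r)$.

*Seeds.* Put $\rho=10^{-4}/L$ and $\beta=\gamma k/(4j)$. A *seed* is a set $Z\subseteq V_1$ with $|Z|\le8\rho j$. Let $B_Z$ be a set of at most $k$ vertices of $V_2$ that maximizes $w(Z,B_Z)$, with ties broken by a fixed rule. Let

$$A_Z=\{x\in V_1: w(x,B_Z)\ge\beta\}.$$

The number of seeds is at most $(en/(8\rho j))^{8\rho j}\le r^{24\rho j}\le e^{j/400}$.

Now delete a set $S$ containing each vertex of $V_1$ independently with probability $1/2$. By the Chernoff and union bounds, the following fails with probability at most $2e^{j/400-j/64}\le1/4$.

(∗) For every seed with $|A_Z|\ge j/4$, both $A_Z\cap S$ and $A_Z\setminus S$ have at least $|A_Z|/4$ elements.

For a seed $Z\subseteq S$, the procedure can compute $B_Z$ and $A_Z\cap S$. It searches for such a seed with $|A_Z\cap S|\ge j/4$. If it finds one and (∗) holds, then at least $j/16$ vertices of $A_Z$ remain. Any $\lceil j/16\rceil$ of them send weight at least $\gamma k/64$ to $B_Z$, so $B_Z$ is good.

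*A suitable seed exists.* Let $A,B$ attain $f(2j)$. For the analysis, form $Z$ by keeping each vertex of $A\cap S$ independently with probability $2\rho$. Then $Z$ contains each vertex of $A$ independently with probability $\rho$. It fails to be a seed with probability at most $1/4$. Define $B_Z$ and $A_Z$ as above in either case.

We have $\mathbb E\,w(Z,B_Z)\ge\mathbb E\,w(Z,B)=\rho f(2j)$. Lemma 7 with $\epsilon=\gamma/256$ gives

$$\mathbb E\,[f(2j)-w(A,B_Z)]\le16\epsilon k+O(kL^3\lambda)\le\gamma k/8.$$

The bracketed quantity is nonnegative, so it exceeds $\gamma k/2$ with probability at most $1/4$.

Suppose that it does not. Order the vertices $x\in A$ by decreasing $w(x,B_Z)$. The first $\lfloor j\rfloor$ contribute at most $f(j)$. By (11), the others contribute at least $\gamma k/2$, and there are at most $2j$ of them. So vertex number $\lfloor j\rfloor+1$ contributes at least $\beta$, and $|A_Z|\ge j$. Under (∗), this gives $|A_Z\cap S|\ge j/4$.

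Thus, for the right $j$, the search returns a good set with probability at least $1/4$. ∎

Lemmas 6 and 8 prove Theorem 1(c). Every step takes polynomial time except the search over seeds, of which there are $2^{O(k)}$.

## 5. UNWEIGHTED GRAPHS

Consider a run of GREEDY on an unweighted graph. Let $e_i$ be the number of edges when $i$ vertices remain, and let $h_i=e_i-e_{i-1}$ be the minimum degree at that time. Put $h=\max_{i>k}h_i$.

If $h=0$, the output is optimal. Otherwise, consider the last deletion of a vertex of positive degree. It isolates at most one vertex, and later deletions remove no edges. Hence $e_k\ge(k-1)/2$, as observed in [AITT00].

This proves Theorem 2(a). If $\mathrm{OPT}\le2kL^5$, then GREEDY is within a factor $O(L^5)$ of optimal. If $\mathrm{OPT}>2kL^5$, all pairs are small after the scaling in (6), and Lemma 8 gives ratio $O(L^3)$, including the guess of the scale. Choose between the two algorithms with a fair coin.

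For part (b) we use the fact that degrees are integers. For $s>0$ and $x\ge0$, define

$$\phi_s(x)=\max_{j=1,2,\dots}\left(jx-\binom j2s\right).$$

The maximum is attained at $j$ exactly when $(j-1)s\le x\le js$. For such a $j$,

$$\frac{jx}2\le\phi_s(x)\le\frac{(j+1)x}2,\qquad\frac{x^2}{2s}+\frac x2\le\phi_s(x)\le\frac{(x+s/2)^2}{2s}. \tag{12}$$

The first pair of inequalities follows from the range of $x$. The second follows by completing the square in $j$.

LEMMA 9. *If $h\ge1$, then*
$$e_k\ge\frac{k-1}2\left(1+\frac{(h-1)(k-1)}{n-1}\right).$$

*Proof.* We have already treated $h=1$. For $h\ge2$, put $s=(n-1)/(h-1)$. If $h_i=h$, then $i-1\le(h-1)s$ and (12) give $\phi_s(i-1)\le h(i-1)/2\le e_i$.

We claim that the inequality $e_i\ge\phi_s(i-1)$ persists as $i$ decreases to $k$. Suppose that $e_{i-1}<\phi_s(i-2)$, and let $j$ attain the maximum at $i-2$. From $ih_i\le2e_i$ we get

$$(i-2)h_i\le2e_{i-1}<(j+1)(i-2).$$

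So $h_i\le j$, and $e_i<\phi_s(i-2)+j\le\phi_s(i-1)$. This proves the claim. Now apply (12) to $e_k\ge\phi_s(k-1)$. ∎

The matching examples come from reversing the usual laying-off procedure for degree sequences [KW73]. Call a graph *balanced* if its degrees differ by at most one.

LEMMA 10. *Let $s$ be a positive integer and $N\ge k$. Let $E$ be an integer with $0\le E\le\min\{\binom N2,\phi_s(N)\}$. There is a balanced graph with $N$ vertices and $E$ edges on which some run of GREEDY has $e_k\le\phi_s(k)$.*

*Proof.* We first construct, for every $i\ge1$ and $0\le e\le\binom i2$, a graph with $i$ vertices and $e$ edges that stays balanced throughout some run. The case $i=1$ is trivial. Otherwise put $d=\lfloor2e/i\rfloor$. Then

$$0\le e-d<e(1-2/i)+1\le\binom{i-1}2+1.$$

Take the graph for $i-1$ and $e-d$, and join a new vertex to $d$ of its vertices of lowest degree. The old vertices still differ in degree by at most one. Their degree sum $2e-d$ lies between $d(i-1)$ and $(d+1)(i-1)$. So all degrees are $d$ or $d+1$, and GREEDY may delete the new vertex first.

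Along such a run, $e_i\le\phi_s(i)$ implies $e_{i-1}\le\phi_s(i-1)$. Indeed, $j=\lceil i/s\rceil$ attains the maximum at both $i-1$ and $i$. If $e_{i-1}>\phi_s(i-1)\ge j(i-1)/2$, some vertex has degree at least $j+1$. By balance, $h_i\ge j$, and hence $e_i>\phi_s(i-1)+j=\phi_s(i)$. The lemma follows by induction from $i=N$. ∎

We can now prove Theorem 2(b). Put $\delta=\sqrt{2n}/k$. In the stated range, $\delta=o(1)$, and both $1/k$ and $1/r$ are $o(\delta)$. We must show that the ratio is $2r(1-\delta+o(\delta))$.

For the upper bound, assume $h\ge1$ and replace $h$ by $\min(h,k-1)$. Lemma 9 remains valid. Charge each edge of an optimal set that is missing from the output to the end deleted first. This gives

$$\mathrm{OPT}\le e_k+\sum_{t=0}^{k-1}\min(h,t)=e_k+\frac{h(2k-1-h)}2.$$

Let $r'=(n-1)/(k-1)$, $\alpha=(h-1)/(2k-2)$, and $\beta=(r'-1)/h$. By Lemma 9,

$$\frac{\mathrm{OPT}}{e_k}\le1+2r'\,\frac{1-\alpha}{1+\beta}\le1+\frac{2r'}{1+\alpha+\beta}.$$

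Uniformly in $h$, we have

$$\alpha+\beta\ge\sqrt{\frac{2(r'-1)}{k-1}}-\frac1{2k-2}=\delta-o(\delta).$$

Since $r'=r(1+O(1/k))$, the upper bound follows.

For the lower bound, let $h$ be an even integer nearest to $\sqrt{2n}$, and put $N=n-k$ and $s=\lfloor N/h\rfloor$. By (12), $hN/2\le\phi_s(N)$. Lemma 10 therefore provides an $h$-regular graph on $N$ vertices. Add a separate $k$-vertex component consisting of an $h$-clique joined completely to $k-h$ independent vertices. This component has $h(2k-1-h)/2$ edges.

GREEDY may delete the independent vertices, then the clique, and then follow the run of Lemma 10. By (12), the ratio is at least

$$\frac{2hs}k\cdot\frac{1-(h+1)/(2k)}{(1+s/(2k))^2}.$$

Here $hs=n-O(k)=n(1-o(\delta))$, and both $(h+1)/(2k)$ and $s/k$ equal $\delta/2+o(\delta)$. The expression is therefore $2r(1-\delta+o(\delta))$, which completes the proof of Theorem 2.

Two gaps remain. We have not determined the power of $\ln r$ in the optimal randomized ratio. We also do not know whether GREEDY is asymptotically optimal among deterministic peeling algorithms when $k/n$ is a constant between $1/3$ and $1$.
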